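# Linear programming in cube-root space

Claude

*Autonomous unpublished manuscript*

**Abstract:** We show that a linear program with $m$ constraints can be solved to $L$ bits of accuracy, deterministically, with $\tilde O(m^{1/3}L)$ bits of working memory. We assume that the dimensions, the data and some optimal solution are at most $2^L$ in magnitude. The input is read-only, and the running time may be exponential in the memory bound. When the number of variables is of the order of $m$, the best earlier bound known to us is $\tilde O(\sqrt m\,L)$, which comes from the iteration count of path following. We pass it by proving a trade-off: for $2\le r\le\sqrt m$, each bit of accuracy can be gained in $\tilde O(r)$ parallel iterations, given $\tilde O(m/r^2)$ bits of advice that depend on the instance. The method also gives cube-root space bounds for convex quadratic programs, stable matchings and comparator circuits.

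## 1. Introduction

We ask how much memory is needed to solve

$$\max\ c^Tx\qquad\text{s.t.}\quad Ax\ge b,$$

where $A\in\mathbb Q^{m\times n}$, $b\in\mathbb Q^m$, $c\in\mathbb Q^n$ and $m\ge2$. We are given an integer $L$ such that $m$, $n$, the entries of $A,b,c$ and the coordinates of some optimal solution all have magnitude at most $2^L$. An *approximate solution* is a point $x$ with

$$Ax\ge b-2^{-L}\mathbf 1,\qquad c^Tx\ge \mathrm{OPT}-2^{-L}.$$

Polynomially bounded problems at inverse polynomial accuracy thus have $L=O(\log(m+n))$. Space means the number of bits on the work tapes of a Turing machine with read-only input and write-only output. We write $Z$ for $m+n+L$ plus the length of the input, and $\tilde O$ hides powers of $\log Z$.

Renegar's method [18] takes $O(\sqrt m)$ iterations per bit of accuracy. Vaidya [20] made the iterations cheaper by grouping them into periods that share a precomputation. That approach led to algorithms running in matrix multiplication time [4, 13]. Each iteration can be performed in polylogarithmic depth (see [11]), and circuits can be evaluated in space proportional to their depth [1]. Path following therefore runs in space $\tilde O(\sqrt mL)$. Better barriers replace $\sqrt m$ by $(mn)^{1/4}$ [21] and by $\sqrt n$ [14]. For $m=O(n)$ these bounds coincide, and we know of no smaller one.

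Williams [23], building on Cook and Mertz [5], showed that multitape time $T$ can be simulated in space $O(\sqrt{T\log T})$. Even for a linear time algorithm, this would not give less than $\sqrt m$. Our main result lowers the exponent to $1/3$.

**Theorem 1.** *Under the assumptions above, an approximate solution can be computed deterministically in space $O(m^{1/3}L\log^2Z)$. The same bound holds for the following tasks.*

*(a) Finding an approximate solution for the objective $c^Tx-\frac12x^TQx$, where $Q$ is rational, symmetric and positive semidefinite, with entries of magnitude at most $2^L$.*

*(b) Finding the exact optimal value of the linear program, when the data are integers, the feasible region is bounded, and every subdeterminant of $\begin{bmatrix}c^T&0\\A&b\end{bmatrix}$ has magnitude at most $2^L$.*

The proof is carried out for linear complementarity problems. A square matrix $M$, not necessarily symmetric, is *monotone* if $p^TMp\ge0$ for all $p$. A solution of $\mathrm{LCP}(M,q)$ is a pair $(y,s)$ with

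$$s=My+q,\qquad y\ge0,\qquad s\ge0,\qquad y^Ts=0.$$

The main task is to decide, for each $i$, which of $y_i$ and $s_i$ may be set to zero. Unmarked norms are Euclidean, and circuits are Boolean, of bounded fan-in and logspace uniform.

**Theorem 2.** *Let $M\in\mathbb Q^{m\times m}$ be monotone, let $q\in\mathbb Q^m$, and let $L\ge1$ and $2\le r\le m$ be integers. There is a circuit of size $Z^{O(1)}$ and depth $O(rL\log^2Z)$ that reads $M$, $q$ and an advice string of $O(\lceil m/r^2\rceil L\log^2m)$ bits, and outputs a set $P\subseteq\{1,\dots,m\}$. For every solution $(y^*,s^*)$ with $\|y^*+s^*\|\le2^L$, some advice string yields*

$$s_i^*\le2^{-L}\quad(i\in P),\qquad y_i^*\le2^{-L}\quad(i\notin P).$$

The Update Lemma of [20] says that $O(r^2)$ scaling factors change during $r$ iterations. Listing those factors costs more space than performing the iterations. The advice must instead be a small sample from which all the changes can be inferred. Three ideas make this possible.

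The first is to keep two diagonal scalings. The unknown solution is small in the maximum norm under one, and small in the Euclidean norm under the other. Given both, a single centering problem improves the second scaling. We damp this problem by $1/r$, which turns it into a contraction.

The second idea concerns the other scaling. To improve it, we need to know which of $y_i^*,s_i^*$ is nonzero at each coordinate that is close to its bound. We do not need to know which coordinates these are. Suppose the damped problem is told that the scaled sum $y_i+s_i$ is at its bound, for a set of about $m/r^2$ such coordinates. Monotonicity then forces it to choose the correct side for most of them.

The third idea is that, by symmetry, a random set of this kind also predicts the side of one further coordinate. A majority vote of $O(\log m)$ suitable sets predicts every side that matters, and these sets are the advice. Advice and depth balance at $r=m^{1/3}$.

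Three applications follow.

**Multicommodity and generalized flow.** Consider a feasible minimum cost $K$-commodity flow problem with $E$ edges, whose capacities, costs and demands have magnitude at most $\gamma\ge1$. Theorem 1 applies with $m=O(KE)$. It finds a flow that violates each constraint by at most $\varepsilon$, and costs at most $\varepsilon$ more than the optimum, in space $\tilde O((KE)^{1/3}\log(KE\gamma/\varepsilon))$. The same holds if the edges have gain factors bounded by $\gamma$.

**Stable matching.** Each vertex of a simple graph with $E$ edges and no isolated vertices strictly orders its incident edges. In space $O(E^{1/3}\log^3E)$ we output a stable matching or report that none exists. For $V$ agents with complete lists this is $\tilde O(V^{2/3})$, less than is needed to store a matching. The parallel algorithm of Feder, Megiddo and Plotkin [9] gives $\tilde O(\sqrt E)$.

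**Comparator circuits.** A circuit of $m$ comparator gates [16] can be evaluated on a Boolean input in space $O(m^{1/3}\log^3m)$. The bound of [23] for general circuits is $\tilde O(\sqrt m)$.

Several tools come from earlier work. Chubanov [3] maintains and shrinks coordinatewise bounds on a solution. Our contraction is a Peaceman–Rachford iteration [15], applied to a damped form of the centering equation used by Jiang, Kyng and Zöcklein [13]. The symmetry argument is the leave-one-out argument of learning theory [12]. The majority vote is boosting, as used for sample compression in [10, 17]. Cube-root iteration counts without advice are known for $\ell_\infty$ regression at low accuracy [2] and for problems on M-matrices [22].

The result has two limitations. We find the advice by exhaustive search, so we improve neither sequential time nor parallel time with polynomially many processors. Also, our bound depends on $m$, and it is polynomially better than the one from [14] only when $m\le n^{3/2-\Omega(1)}$.

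Section 2 describes the algorithm and section 3 analyzes it. Section 4 derives Theorem 1 and the combinatorial applications.

## 2. A rescaling algorithm with advice

Fix $M,q,L,r$ and a solution $(y^*,s^*)$ as in Theorem 2. Put

$$\eta=1/r,\qquad\kappa=\lceil m/r^2\rceil,\qquad k=3000\kappa,\qquad t=6\lceil\log_2m\rceil+1.$$

For a positive vector $d$ define $w(d)$ by

$$w(d)_i=y_i^*/d_i+d_is_i^*.$$

At least one of the two terms is zero. A *state* consists of a number $g>0$ and positive vectors $d,e\in\mathbb R^m$. It is *valid* if

$$\|w(e)\|_\infty\le g,\qquad \|w(d)\|^2\le64r\kappa g^2. \tag{1}$$

Given a state and a set $S$ of indices, let $D$ be the diagonal matrix with $D_{ii}=e_i$ for $i\in S$ and $D_{ii}=d_i$ otherwise. The *relaxed system* $R(S)$ has unknowns $\hat y,\hat s\in\mathbb R^m$ and $u_i,v_i>0$ for $i\notin S$. Its equations are

$$\hat s=DMD\,\hat y+Dq/g, \tag{2}$$

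$$\hat y_i=u_i-\eta v_i,\qquad \hat s_i=v_i-\eta u_i,\qquad u_iv_i=4\eta^2\qquad(i\notin S), \tag{3}$$

$$\hat y_i+\hat s_i=1\qquad(i\in S). \tag{4}$$

No signs are imposed on $\hat y$ or $\hat s$. We show in section 3.1 that $R(S)$ has exactly one solution, and we write $z^S=\hat y-\hat s$. The vectors

$$\hat y^*=D^{-1}y^*/g,\qquad \hat s^*=Ds^*/g$$

also satisfy (2).

The algorithm starts from the valid state $g=2^L$, $d=e=\mathbf 1$, and runs for $11L$ periods. One period consists of the following steps.

1. Read from the advice $t$ pairs of index sets $(S_j,F_j)$, with $|S_j|\le k$ and $|F_j|\le200k$.
2. For $S=\emptyset$ and for every set $S=S_j\cup\{i\}$ with $1\le j\le t$ and $1\le i\le m$, compute $\tilde z^S$ with $\|\tilde z^S-z^S\|\le1/(16r)$.
3. Let $\rho_i=u_i/(2\eta)$, where $u$ belongs to the solution of $R(\emptyset)$. Using $\tilde z^\emptyset$, choose a power of two $d_i'$ within a factor $2$ of $\sqrt{d_ie_i\rho_i}$.
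4. The *vote* of $(S_j,F_j)$ on $i$ is the sign of the $i$th coordinate of $\tilde z^{S_j\cup\{i\}}$, reversed if $i\in F_j$. Zero counts as positive. Set $e_i'=\frac87e_i$ if most votes on $i$ are positive, and $e_i'=\frac78e_i$ otherwise.
5. Replace the state by $(\frac78g,\,d',\,e')$.

After the last period the algorithm outputs $P=\{i:e_i\ge1\}$.

**Period Lemma.** *If a period starts in a valid state, some advice makes it end in a valid state.*

**Depth Lemma.** *Each period can be implemented by a circuit of size $Z^{O(1)}$ and depth $O(r\log^2Z)$. The circuit meets the accuracy requirements of Steps 2 and 3 as long as all states so far are valid.*

**Proof of Theorem 2.** A period reads $O(\kappa\log^2m)$ bits of advice. By the two Lemmas, the size and depth are as claimed, and some advice keeps every state valid. Since $(7/8)^{11}<1/4$, the final state has $g\le2^{-L}$. By (1), $s_i^*\le g/e_i\le g$ for $i\in P$, and $y_i^*\le ge_i\le g$ for $i\notin P$. ■

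## 3. Bounding the depth and the advice

Section 3.1 solves the relaxed system and proves the Depth Lemma. Section 3.2 shows that Step 3 restores the Euclidean bound in (1), whatever the advice. Section 3.3 shows that, for suitable advice, Step 4 restores the maximum norm bound. These last two facts give the Period Lemma.

### 3.1. Solving the relaxed system

Put $\hat M=DMD$, which is monotone, so that $I+\hat M$ is invertible. In the variables $z=\hat y-\hat s$ and $p=\hat y+\hat s$, equation (2) becomes

$$z=Hp+h,\qquad H=2(I+\hat M)^{-1}-I,\qquad h=-2(I+\hat M)^{-1}Dq/g.$$

If $p=(I+\hat M)a$, then $Hp=(I-\hat M)a$ and

$$\|p\|^2-\|Hp\|^2=4a^T\hat Ma\ge0.$$

Hence $\|H\|\le1$.

For $i\notin S$, equation (3) gives $z_i=(1+\eta)(u_i-v_i)$ and $p_i=(1-\eta)(u_i+v_i)$. Each real $z_i$ determines exactly one positive pair $u_i,v_i$ with product $4\eta^2$. So (3) and (4) are equivalent to $p=\varphi(z)$, where

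$$\varphi(z)_i=\begin{cases}(1-\eta)\sqrt{z_i^2/(1+\eta)^2+16\eta^2}, & i\notin S,\\[2pt] 1,& i\in S.\end{cases}$$

The map $\varphi$ is $(1-\eta)$-Lipschitz. Therefore $z\mapsto H\varphi(z)+h$ is a contraction, and $R(S)$ has a unique solution.

**Proof of the Depth Lemma.** Suppose the state is valid. Since $r\kappa\le2m$, the bounds (1) and complementarity give

$$\|\hat y^*-\hat s^*\|^2=\|\hat y^*+\hat s^*\|^2\le64r\kappa+m\le129m.$$

The pair $(\hat y^*,\hat s^*)$ satisfies (2), so $\|h\|\le23\sqrt m$. Also $\|\varphi(0)\|\le2\sqrt m$. It follows that

$$\|z^S\|\le r\,(\|h\|+\|\varphi(0)\|)\le25m^2.$$

We precompute $H$ and $h$, round them to $O(\log m)$ bits per entry, and iterate the contraction from $z=0$. With a large enough constant in the precision, a step from a point of norm at most $51m^2$ has error at most $1/(32r^2)$. The distance $\delta_j$ from the $j$th iterate to $z^S$ then satisfies

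$$\delta_{j+1}\le(1-\eta)\delta_j+1/(32r^2).$$

By induction, $\delta_j\le25m^2\exp(-j/r)+1/(32r)$, and all iterates have norm at most $51m^2$. Thus $O(r\log m)$ iterations suffice for Step 2.

Products and values of $\varphi$ involve $O(\log m)$-bit arguments, and can be read from tables constructible in logarithmic space. Sums are formed by carry-save trees. Each iteration therefore has depth $O(\log m)$. The $mt+1$ systems are solved in parallel.

For Step 3, note that

$$\ln\rho_i=\operatorname{arsinh}\frac{z_i^\emptyset}{4\eta(1+\eta)}.$$

This is an $(r/4)$-Lipschitz function of $z_i^\emptyset$. So $\tilde z_i^\emptyset$ determines, by a table, a rational $\tilde\rho_i$ within a factor $2$ of $\rho_i$. We take $(d_i')^2$ to be a power of four within a factor $2$ of $d_ie_i\tilde\rho_i$.

Each $e_i$ is a power of $8/7$ with exponent at most $11L$ in magnitude, and $|\log\rho_i|=O(\log m)$. The update of $d_i$ gives

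$$|\log d_i'|\le\tfrac12|\log d_i|+O(L+\log m).$$

Hence all numbers in the state have $O(L+\log m)$ bits. Integer determinants, iterated products and division have circuits of polynomial size and squared logarithmic depth [6]. The precomputation, the votes and the updates consequently take depth $O(\log^2Z)$.

On arbitrary advice we clip all numbers to the ranges just established, so the circuit is always defined. ■

### 3.2. The Euclidean bound

Both halves of the Period Lemma rest on one inequality.

**Lemma 3.2.1.** *In a valid state, for every $S$, the solution of $R(S)$ satisfies*

$$\sum_{i\notin S}\big(u_i\hat s_i^*+v_i\hat y_i^*\big)+\sum_{i\in S}(\hat y_i^*-\hat y_i)(\hat s_i-\hat s_i^*)\le21\kappa.$$

**Lemma 3.2.2.** *In a valid state, Step 3 gives $\|w(d')\|^2\le64r\kappa(\frac78g)^2$.*

**Proof of Lemma 3.2.1.** Both $(\hat y,\hat s)$ and $(\hat y^*,\hat s^*)$ satisfy (2). By monotonicity,

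$$\sum_i(\hat y_i-\hat y_i^*)(\hat s_i-\hat s_i^*)\ge0. \tag{5}$$

For $i\notin S$, substitute (3) and use $\hat y_i^*\hat s_i^*=0$. The $i$th term of (5) equals

$$(1+\eta^2)u_iv_i-(u_i\hat s_i^*+v_i\hat y_i^*)+\eta u_i(\hat y_i^*-u_i)+\eta v_i(\hat s_i^*-v_i).$$

Since $\eta\le1/2$, the terms $(1+\eta^2)u_iv_i$ sum to at most $5m\eta^2\le5\kappa$. The last two terms are together at most $\frac\eta4\big((\hat y_i^*)^2+(\hat s_i^*)^2\big)$. By (1), their sum over $i\notin S$ is at most

$$\frac{\eta\|w(d)\|^2}{4g^2}\le16\kappa.$$

Rearranging (5) gives the claim. ■

**Proof of Lemma 3.2.2.** Take $S=\emptyset$ and let $d_i^\circ=\sqrt{d_ie_i\rho_i}$. We have $u_i=2\eta\rho_i$ and $v_i=2\eta/\rho_i$. By (1), both $y_i^*/(ge_i)$ and $e_is_i^*/g$ lie in $[0,1]$. Hence

$$v_i\hat y_i^*=\frac{2\eta y_i^*}{\rho_igd_i}\ge2\eta\Big(\frac{y_i^*}{gd_i^\circ}\Big)^2,\qquad 
u_i\hat s_i^*=\frac{2\eta\rho_id_is_i^*}{g}\ge2\eta\Big(\frac{d_i^\circ s_i^*}{g}\Big)^2.$$

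Lemma 3.2.1 now gives $\|w(d^\circ)\|^2\le\frac{21}2r\kappa g^2$. Replacing $d^\circ$ by $d'$ multiplies the left side by at most $4$. Finally, $42r\kappa g^2\le49r\kappa g^2=64r\kappa(\frac78g)^2$. ■

### 3.3. The maximum norm bound

Fix a valid state. Call an index $i$ *tight* if $w(e)_i>\frac34g$. The *side* of a tight index is $\sigma_i=+1$ if $y_i^*>0$, and $\sigma_i=-1$ if $s_i^*>0$.

If $i$ is not tight, either outcome of Step 4 gives

$$w(e')_i\le\tfrac87\cdot\tfrac34g<\tfrac78g.$$

If $i$ is tight and the majority vote is $\sigma_i$, then $w(e')_i=\frac78w(e)_i\le\frac78g$. It remains to find advice whose majority vote is correct on every tight index.

Let $S$ be a set of tight indices. Call $i\in S$ *doubtful for $S$* if $\sigma_iz_i^S\le1/16$. If $i$ is not doubtful for $S$, then $\tilde z_i^S$ has sign $\sigma_i$.

**Lemma 3.3.1.** *If $S$ consists of tight indices, at most $\frac5{32}|S|+210\kappa$ of them are doubtful for $S$.*

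**Lemma 3.3.2.** *For every probability distribution $\pi$ on the tight indices, there is a pair $(S,F)$ with $|S|\le k$ and $|F|\le200k$ whose vote differs from $\sigma_i$ with $\pi$-probability at most $1/4$.*

**Lemma 3.3.3.** *There are $t$ pairs of these sizes whose majority vote is $\sigma_i$ on every tight index $i$.*

**Proof of Lemma 3.3.1.** Let $i\in S$ have $\sigma_i=+1$. Then $\hat s_i^*=0$ and $\hat y_i^*=1-\epsilon$ for some $0\le\epsilon<1/4$. Put $\theta=(1-z_i^S)/2$. By (4), $\hat s_i=\theta$ and $\hat y_i=1-\theta$. Thus

$$(\hat y_i^*-\hat y_i)(\hat s_i-\hat s_i^*)=\theta(\theta-\epsilon)\ge-\tfrac1{64}.$$

If $i$ is doubtful, then $\theta\ge15/32$, and the same term is at least $\frac{15}{32}\cdot\frac7{32}>\frac1{10}$. The case $\sigma_i=-1$ follows by exchanging $y$ and $s$.

The first sum in Lemma 3.2.1 is nonnegative. So if $W$ indices are doubtful, then $W/10-|S|/64\le21\kappa$. ■

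**Proof of Lemma 3.3.2.** Let $X$ be the set of tight indices with $\pi_i>1/(200k)$, so that $|X|\le200k$. Once $S$ is chosen, we let $F$ consist of the indices in $X$ on which $(S,\emptyset)$ votes wrongly. The pair $(S,F)$ is then correct on all of $X$.

If $\pi(X)\ge3/4$, take $S=\emptyset$. Otherwise let $\pi'$ be $\pi$ conditioned on the complement of $X$. Every index has $\pi'$-probability at most $1/(50k)$.

Draw $i_1,\dots,i_k$ independently from $\pi'$, and let $S^+=\{i_1,\dots,i_k\}$. The expected number of draws that repeat an earlier one is at most $\binom k2/(50k)\le k/100$. By Lemma 3.3.1, the expected number of positions $j$ for which $i_j$ is doubtful for $S^+$ is at most

$$\Big(\frac5{32}+\frac{210}{3000}+\frac1{100}\Big)k<\frac k4.$$

The set $S^+$ does not depend on the order of the draws. So $i_k$ is doubtful for $S^+$ with probability less than $1/4$. Fix $i_1,\dots,i_{k-1}$ so that the conditional probability is still less than $1/4$, and take $S=\{i_1,\dots,i_{k-1}\}$.

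An index $i\notin X$ can receive a wrong vote only if it is doubtful for $S\cup\{i\}$. This event has $\pi'$-probability less than $1/4$, and hence also $\pi$-probability less than $1/4$. ■

**Proof of Lemma 3.3.3.** We may assume that there is a tight index. Give each tight index weight one, and repeat the following $t$ times. Apply Lemma 3.3.2 to the normalized weights, and double the weight of each index that receives a wrong vote.

The final total weight is at most $m(5/4)^t$. An index with a wrong majority would have weight at least $2^{t/2}$. This would imply $(32/25)^{t/2}\le m$, which is false because $(32/25)^3>2$ and $t>6\log_2m$. ■

This completes the proof of the Period Lemma, and with it the proof of Theorem 2.

## 4. Removing the advice

Take $r=\lceil m^{1/3}\rceil$ in Theorem 2. Both the advice length and the depth are then $O(m^{1/3}L\log^2Z)$.

A deterministic machine can enumerate the advice strings in place. For the current string, it can compute any bit of $P$ in space proportional to the depth [1]. It never stores $P$, and recomputes a bit whenever the bit is needed.

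For each application we give a test on $P$ and a way to obtain an answer from any $P$ that passes. Both use $O(\log^2Z)$ additional space. The machine stops at the first advice string whose set passes, so the total space is $O(m^{1/3}L\log^2Z)$.

### 4.1. Linear and quadratic programs

**Lemma 4.1.1.** *Suppose that $m$ and the entries of $M$ and $q$ have magnitude at most $2^L$, and that $p^TMp\ge2^{-L}\|p\|^2$ for all $p$. Then a vector within distance $2^{-L}$ of the solution $y^*$ of $\mathrm{LCP}(M,q)$ can be computed in space $O(m^{1/3}L\log^2Z)$.*

**Proof.** Since $M$ is positive definite, the solution exists and is unique [8]. From $2^{-L}\|y^*\|^2\le-q^Ty^*$ we get $\|y^*\|\le2^{O(L)}$. So we can fix in advance a number $U=2^{O(L)}$ that bounds both $\|y^*+s^*\|_1$ and $\sqrt m\,(1+\|M\|)$.

For a set $P$, let $y^P$ be the unique vector that vanishes outside $P$ and for which $s^P=My^P+q$ vanishes on $P$. It is computable in space $O(\log^2Z)$ by Cramer's rule [6]. The test is that all entries of $y^P$ and $s^P$ are at least $-\tau$, where $\tau=2^{-3L}/U$.

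Write $\Delta=y^P-y^*$. If $P$ passes, then

$$2^{-L}\|\Delta\|^2\le\Delta^TM\Delta=-(y^P)^Ts^*-(y^*)^Ts^P\le\tau U.$$

Hence $\|\Delta\|\le2^{-L}$.

To see that some $P$ passes, apply Theorem 2 with a larger parameter $L'=O(L)$. For the set it guarantees, $|(M\Delta)_i|\le2^{-L'}$ on $P$ and $|\Delta_i|\le2^{-L'}$ outside $P$. Therefore

$$2^{-L}\|\Delta\|^2\le2^{-L'}\big(\|\Delta\|_1+\|M\Delta\|_1\big)\le2^{-L'}U\|\Delta\|.$$

Both $\|\Delta\|$ and $\|M\Delta\|$ are thus at most $2^{L-L'}U^2$. This is at most $\tau$ for a suitable $L'$, and then $P$ passes because $y^*,s^*\ge0$. ■

**Proof of Theorem 1.** Let $f(x)=c^Tx-\frac12x^TQx$, with $Q=0$ in the linear case. Put $\delta=2^{-CL}$ for a large constant $C$. Let $x^\delta$ maximize

$$f_\delta(x)=f(x)-\frac\delta2\|x\|^2-\frac1{2\delta^2}\|(b-Ax)_+\|^2.$$

Comparison with an optimal solution of norm $2^{O(L)}$ gives

$$f(x^\delta)\ge f_\delta(x^\delta)\ge\mathrm{OPT}-\delta\,2^{O(L)}.$$

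We also have $f(x)-\frac\delta2\|x\|^2\le\|c\|^2/(2\delta)$ for all $x$, and $|\mathrm{OPT}|\le2^{O(L)}$. Hence

$$\|(b-Ax^\delta)_+\|^2\le\delta\,2^{O(L)}.$$

The implied constants do not depend on $C$. We fix $C$ so that the objective error and the constraint violations are at most $2^{-L-1}$.

Put $B=(Q+\delta I)^{-1}$ and

$$y^*=(b-Ax^\delta)_+/\delta^2,\qquad s^*=(Ax^\delta-b)_+.$$

The gradient of $f_\delta$ vanishes at $x^\delta$, so $x^\delta=B(c+A^Ty^*)$. Since $s^*=Ax^\delta-b+\delta^2y^*$, the pair $(y^*,s^*)$ solves the $m$-dimensional problem $\mathrm{LCP}(M,q)$ with

$$M=ABA^T+\delta^2I,\qquad q=ABc-b.$$

The entries of $M$ and $q$ can be recomputed in space $O(\log^2Z)$. The norms of $A,B,Q,c$ and $x^\delta$ are $2^{O(L)}$. Lemma 4.1.1, applied with a large enough multiple of $L$, therefore gives a vector $y$ for which $B(c+A^Ty)$ is an approximate solution. This proves the main statement and (a).

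For (b), Cramer's rule shows that $\mathrm{OPT}$ has denominator at most $2^L$. It also gives a dual optimum $\lambda\ge0$ with $A^T\lambda=-c$ and $\|\lambda\|_1\le2^{2L}$. Compute an approximate solution $x$ with parameter $6L$. Then

$$\mathrm{OPT}-2^{-6L}\le c^Tx=-\lambda^TAx\le\mathrm{OPT}+2^{-4L}.$$

Distinct fractions with denominators at most $2^L$ differ by at least $2^{-2L}$. So $\mathrm{OPT}$ is the only such fraction within $2^{-4L}$ of $c^Tx$. We find it by trying all denominators, which stays within the space bound. ■

### 4.2. Stable matchings and comparator circuits

In both applications the solution has entries in $\{0,1\}$, and we take $L=O(\log m)$. The set guaranteed by Theorem 2 then satisfies $s_i^*=0$ on $P$ and $y_i^*=0$ outside $P$.

**Stable matching.** Index the coordinates by edges. Put $M_{aa}=1$, and put $M_{ab}=1$ if the edges $a,b$ share a vertex that prefers $b$ to $a$. All other entries are zero. Then $M+M^T=N^TN$, where $N$ is the unsigned vertex-edge incidence matrix, so $M$ is monotone.

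Let $q=-\mathbf 1$. A matching with indicator vector $y$ is stable exactly when $s=My+q\ge0$. In that case $s$ is a $0/1$ vector and $y^Ts=0$ (compare [19]).

Given $P$, introduce Boolean variables $\beta_{v,j}$ for $0\le j\le\deg v$. The intended meaning is that $v$ is matched along one of its $j$ best edges. Require $\beta_{v,0}=0$ and $\beta_{v,j-1}\le\beta_{v,j}$. For an edge $vw$ of rank $i$ at $v$ and rank $j$ at $w$, also require the following.

- If $vw\in P$, then $\beta_{v,i}=1-\beta_{w,j-1}$ and $\beta_{w,j}=1-\beta_{v,i-1}$.
- If $vw\notin P$, then $\beta_{v,i}=\beta_{v,i-1}$, $\ \beta_{w,j}=\beta_{w,j-1}$ and $\beta_{v,i-1}+\beta_{w,j-1}\ge1$.

These conditions form a 2-CNF formula. If a stable matching exists, it satisfies the formula of the set $P$ that Theorem 2 guarantees for it.

Conversely, take a satisfying assignment for any $P$. On every edge, $\beta_{v,i}-\beta_{v,i-1}=\beta_{w,j}-\beta_{w,j-1}$. These differences define a matching, since the sequence at each vertex increases at most once. The matching is stable because $s_{vw}=\beta_{v,i}+\beta_{w,j-1}-1\ge0$.

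A 2-CNF formula can be tested, and a satisfying assignment produced, in squared logarithmic space [7]. If no advice string gives a satisfiable formula, we report that there is no stable matching. The total space is $O(E^{1/3}\log^3E)$. ■

**Comparator circuits.** Gate $j$ receives values $a_j,b_j$ on two wires and replaces them by $\max(a_j,b_j)$ and $\min(a_j,b_j)$, in that order. We may assume that every wire meets a gate. Put $y_j^*=(b_j-a_j)_+$ and $s_j^*=(a_j-b_j)_+$.

Let $\chi_j$ be the vector with $+1$ on the first wire of gate $j$, $-1$ on the second, and zero elsewhere. The gate adds $y_j^*\chi_j$ to the vector of wire values. If the input is $\xi$, then

$$s_j^*=y_j^*+a_j-b_j=y_j^*+\sum_{l<j}(\chi_j^T\chi_l)\,y_l^*+\chi_j^T\xi.$$

This has the form $s^*=My^*+q$. Here $M+M^T$ is the Gram matrix of the vectors $\chi_j$, so $M$ is monotone.

A gate with $y_j^*=0$ acts as the identity on its two values, and a gate with $s_j^*=0$ acts as a swap. Given $P$, replace the gates in $P$ by swaps and the others by identities. Every wire value can then be traced back to an input in logarithmic space.

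The test is that each gate's two outputs are in the required order. The set guaranteed by Theorem 2 passes. For any set that passes, induction over the gates shows that all the traced values are correct. The total space is $O(m^{1/3}\log^3m)$. ■

## References

1. A. Borodin, On relating time and space to size and depth, *SIAM J. Computing*, 6 (1977), 733–744.
2. H. H. Chin, A. Mądry, G. L. Miller, and R. Peng, Runtime guarantees for regression problems, *Proc. ITCS*, 2013.
3. S. Chubanov, A polynomial projection algorithm for linear feasibility problems, *Mathematical Programming*, 153 (2015), 687–713.
4. M. B. Cohen, Y. T. Lee, and Z. Song, Solving linear programs in the current matrix multiplication time, *J. ACM*, 68 (2021).
5. J. Cook and I. Mertz, Tree evaluation is in space $O(\log n\cdot\log\log n)$, *Proc. STOC*, 2024.
6. S. A. Cook, A taxonomy of problems with fast parallel algorithms, *Information and Control*, 64 (1985), 2–22.
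7. S. A. Cook and M. Luby, A simple parallel algorithm for finding a satisfying truth assignment to a 2-CNF formula, *Information Processing Letters*, 27 (1988), 141–145.
8. R. W. Cottle, J.-S. Pang, and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, 1992.
9. T. Feder, N. Megiddo, and S. A. Plotkin, A sublinear parallel algorithm for stable matching, *Theoretical Computer Science*, 233 (2000), 297–308.
10. Y. Freund, Boosting a weak learning algorithm by majority, *Information and Computation*, 121 (1995), 256–285.
11. A. V. Goldberg, S. A. Plotkin, D. B. Shmoys, and É. Tardos, Using interior-point methods for fast parallel algorithms for bipartite matching and related problems, *SIAM J. Computing*, 21 (1992), 140–150.
12. D. Haussler, N. Littlestone, and M. K. Warmuth, Predicting $\{0,1\}$-functions on randomly drawn points, *Information and Computation*, 115 (1994), 248–292.
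13. S. Jiang, R. Kyng, and G. Zöcklein, Solving linear programs in truly matrix multiplication time, arXiv:2612.24403, 2026.
14. Y. T. Lee and A. Sidford, Solving linear programs with $\sqrt{\mathrm{rank}}$ linear system solves, arXiv:1910.08033, 2019.
15. P.-L. Lions and B. Mercier, Splitting algorithms for the sum of two nonlinear operators, *SIAM J. Numerical Analysis*, 16 (1979), 964–979.
16. E. W. Mayr and A. Subramanian, The complexity of circuit value and network stability, *J. Computer and System Sciences*, 44 (1992), 302–323.
17. S. Moran and A. Yehudayoff, Sample compression schemes for VC classes, *J. ACM*, 63 (2016).
18. J. Renegar, A polynomial-time algorithm, based on Newton's method, for linear programming, *Mathematical Programming*, 40 (1988), 59–93.
19. A. E. Roth, U. G. Rothblum, and J. H. Vande Vate, Stable matchings, optimal assignments, and linear programming, *Mathematics of Operations Research*, 18 (1993), 803–828.
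20. P. M. Vaidya, Speeding-up linear programming using fast matrix multiplication, *Proc. FOCS*, 1989, 332–337.
21. P. M. Vaidya, Reducing the parallel complexity of certain linear programming problems, *Proc. FOCS*, 1990.
22. A. Vladu, Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices, *Proc. STOC*, 2025.
23. R. R. Williams, Simulating time with square-root space, *Proc. STOC*, 2025.
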